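# PERSISTENCE WITHOUT COMPLETE LOCAL MINIMIZING SETS: A SHARP HÖLDER THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson proved that compact complete local minimizing (CLM) sets persist under perturbation. We ask whether local minimizers can persist in any other way. Let an objective with $\beta$-Hölder gradient be minimized on a closed convex subset of $\mathbb R^n$ and be perturbed by functions small in $C^{1,\alpha}$, where $0<\alpha,\beta\le1$. We show that CLM sets are necessary for persistence in all such problems exactly when $\alpha<\beta$. For smooth objectives the threshold is $\alpha=1$: there is a concave quadratic on a closed convex set in $\mathbb R^3$ that has no bounded CLM set, although each of its minimizers persists, at a Lipschitz rate, under $C^{1,1}$-small perturbations. The positive result extends to regular constraints with locally Lipschitz derivatives.

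AMS Subject Classification: 90C31, 49K40

Key Words: Local minimizers, persistence, complete local minimizing sets, Hölder perturbations.

## SIGNIFICANCE AND EXPLANATION

A local solution survives small changes in the data if it lies at the bottom of a basin with a strictly higher rim. If the bottom has a level outlet, one expects that a suitable small tilt will destroy the solution. This paper shows that the expectation can be wrong, even with a quadratic objective and a convex feasible set. On the scale of functions with Hölder continuous gradients, it determines exactly when the expectation is always right.

## 1. Introduction.

The persistence theorem of Robinson [11, Th. 4.3] starts from a compact CLM set, that is, a compact set consisting of all the minimizers on some closed neighborhood of itself. The theorem admits very general perturbations, whereas those met in nonlinear programming are usually differentiable. One may therefore ask how far its hypothesis can be relaxed when the perturbations are also small in their derivatives.

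Related sufficient conditions are due to Klatte [7] and, for isolated minimizers under $\Gamma$-convergence, to Kohn and Sternberg [8]. Local forms of Berge's theorem appear in [5], and recent work on the stronger property of full stability in [1]. Closest to our question is the result of Josz *et al.* [6] that a locally uniform limit of functions without spurious local minimizers has no spurious strict local minimizing set. To prove that CLM sets are necessary one must go the other way, and remove all local minimizers from a function that has no CLM set.

We show that on a convex set this can always be done by a $C^{1,\alpha}$-small perturbation if the objective is $C^{1,\beta}$ with $\beta>\alpha$, and that it cannot always be done if $\beta\le\alpha$. The counterexample surrounds a line of minimizers with degenerate critical points at every scale. The removal theorem combines approximation by paraboloids, as in [9], a measure estimate of Aleksandrov–Bakelman–Pucci type [3], and the local lemma of Erdős and Lovász [4].

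Section 2 contains definitions and a topological criterion. We construct the examples in Section 3 and prove the removal theorem in Section 4. Section 5 treats nonlinear constraints and semialgebraic data.

## 2. Persistent points and CLM sets.

Let $T\subset\mathbb R^n$ be closed and let $e$ be continuous on $T$. We use [11, Def. 4.1] with $T$ as the underlying space.

**DEFINITION 2.1:** A nonempty set $M$ is a *CLM set* for $e$ on $T$ if, for some relatively open $G\subset T$ containing $M$, the set of minimizers of $e$ on $\operatorname{cl}G$ is $M$. A point $x_0\in T$ is a *CLM point* if each of its neighborhoods contains a CLM set.

A bounded CLM set is compact, and its set $G$ can be shrunk into any neighborhood of it. For $0<\alpha\le1$ and $p\in C^1(\mathbb R^n)$ put
$$\|p\|_\alpha=\sup|p|+\sup|\nabla p|+\sup_{x\ne y}\frac{|\nabla p(x)-\nabla p(y)|}{|x-y|^\alpha}.$$
Then $\|p\|_\alpha\le3\|p\|_\beta$ for $\alpha\le\beta$. We call a function $C^{1,\beta}$ if its derivative is locally $\beta$-Hölder.

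**DEFINITION 2.2:** A point $x_0\in T$ is *$\alpha$-persistent* if for each neighborhood $V$ of $x_0$ there is $\varepsilon>0$ such that $V$ contains a local minimizer of $e+p$ on $T$ whenever $\|p\|_\alpha<\varepsilon$.

By [11, Th. 4.3], with $p$ as the parameter, every CLM point is $\alpha$-persistent. To study the converse we need to describe the absence of CLM sets.

**LEMMA 2.3:** *Let $B$ be a closed ball, $D=T\cap B$ and $\Sigma=T\cap\partial B$. The following are equivalent.*

*(a) No CLM set for $e$ on $T$ lies in $\operatorname{int}B$.*

*(b) Each $x\in D$ lies in a compact connected subset of $\{y\in D\mid e(y)\le e(x)\}$ that meets $\Sigma$.*

*(c) The property in (b) holds for each local minimizer $x\in\operatorname{int}B$.*

PROOF: Suppose (b) fails at $x$, and let $K$ be the compact level set in question. The component of $x$ in $K$ misses $\Sigma$, so some set $K_0\ni x$, open and closed in $K$, misses $\Sigma$. Choose a relatively open $G\supset K_0$ with $\operatorname{cl}G\subset\operatorname{int}B$ and $K\cap\operatorname{cl}G=K_0$. The minimizers on $\operatorname{cl}G$ lie in $K_0$, so (a) fails.

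Clearly (b) implies (c). Finally, assume (c) and let $M\subset\operatorname{int}B$ be a CLM set, with $\operatorname{cl}G\subset\operatorname{int}B$. The connected set supplied for a point of $M$ meets the relative boundary of $G$. This gives a minimizer on $\operatorname{cl}G$ outside $G$, a contradiction. ∎

We say that $e$ is *drained* when these conditions hold.

## 3. Persistence without a bounded CLM set.

In this section $0<\beta\le1$ and $s=1+\beta$. Points of the plane are written $x=(u,v)$, and *the axis* is the line $v=0$.

**LEMMA 3.1:** *There are a function $f:\mathbb R^2\to\mathbb R$ and numbers $r,M>0$ with these properties.*

*(a) $\nabla f$ is $\beta$-Hölder on $\mathbb R^2$, $f(2x)=2^sf(x)$, and $\frac14|v|^s\le f(u,v)\le4|v|^s$.*

*(b) $f$ has no local minimizer off the axis.*

*(c) For each point $a$ of the axis and each unit vector $\zeta$ there is $q$ such that the disc $|x-q-\zeta|\le r$ lies within distance $M$ of $a$, and on this disc*
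$$f(x)=\mathrm{const}+(|x-q|-1)^3 .$$

PROOF: Let $z=(0,3/2)$ and let $\xi$ be a unit vector. Every orientation-preserving germ of a diffeomorphism fixing $z$ extends to a diffeomorphism of the plane that is the identity outside the disc of radius $1/4$ about $z$. Hence there is such a diffeomorphism whose second component equals $\frac12+|x-q|$ near $z$, where $q=z-\xi$. This formula is valid near $q+\zeta$ for all $\zeta$ in an open arc about $\xi$.

Choose $\xi_1,\dots,\xi_l$ so that closed subarcs of their arcs cover the unit circle. Translate the corresponding discs to the centres $(1,3/2),\dots,(l,3/2)$ and repeat with period $l$. The second component $\vartheta$ of the resulting diffeomorphism is periodic in $u$, equals $v$ outside the discs, and has no critical point.

Let $\chi:[1,2]\to[1,2^s]$ be smooth and strictly increasing, equal to $t^s$ near $1$ and $2$, and equal to $(3/2)^s+(t-3/2)^3$ near $3/2$. Define
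$$f(x)=2^{-js}\chi(\vartheta(2^jx))\quad\text{if }1\le2^jv\le2,\ j\in\mathbb Z,$$
and set $f(u,0)=0$ and $f(u,-v)=f(u,v)$.

Off the axis $f$ is smooth, and periodicity gives $|D^kf|\le A|v|^{s-k}$ for $k=1,2$. The Hölder estimate for two points follows from the case $k=2$ if their distance is at most half the larger of their values of $|v|$, and from the case $k=1$ otherwise. The rest of (a) is immediate. Property (b) holds because $\nabla\vartheta\ne0$ and $\chi$ is strictly increasing. Property (c) holds with $M=l+3$ and small $r$, by compactness of the subarcs. ∎

The discs in (c) contain no local minimizers, but a tilt in the direction $\zeta$ creates one. The next theorem exploits this at the scale determined by the size of the tilt.

**THEOREM 3.2:** *The only CLM set for $f$ on $\mathbb R^2$ is the whole axis. Nevertheless, there are $\varepsilon_0,A>0$ with the following property. Let $a$ lie on the axis, and suppose that $|\nabla p|$ and the $\beta$-Hölder constant of $\nabla p$ are at most $\varepsilon_0$ on the disc of radius $2$ about $a$. Then the set $\mathcal M(p)$ of local minimizers of $f+p$ satisfies*
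$$\operatorname{dist}(a,\mathcal M(p))\le A|\nabla p(a)|^{1/\beta}.\tag{3.1}$$
*In particular, every point of the axis is $\alpha$-persistent for $\beta\le\alpha\le1$, and none is a CLM point.*

PROOF: By Lemma 3.1(b), a CLM set lies on the axis. It is both open and closed there, so it is the whole axis.

For $q,\zeta$ as in Lemma 3.1(c) and $r^2\le t\le2r^2$, consider
$$h(x)=(|x-q|-1)^3-t\langle\zeta,x-q\rangle\quad\text{on}\quad Z=\{x\mid |x-q-\zeta|\le r,\ |x-q|\ge1\}.$$
We have $\langle\zeta,x-q\rangle\le|x-q|$, with equality only on the ray from $q$ in direction $\zeta$. Thus the unique minimizer of $h$ is $q+(1+\sqrt{t/3})\zeta$, an interior point of $Z$. By compactness in $t$, there is $\delta>0$, depending only on $r$, with $\min_{\partial Z}h\ge\min_Zh+3\delta$. Any continuous function within $\delta$ of $h+\mathrm{const}$ on $Z$ therefore has a local minimizer in $\operatorname{int}Z$.

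Suppose $\nabla p(a)\ne0$. Put $\zeta=-\nabla p(a)/|\nabla p(a)|$ and choose $j$ so that $t=2^{j\beta}|\nabla p(a)|$ lies in $[r^2,2r^2]$. If $\varepsilon_0$ is small then $2^{-j}M<1$. For $|x-2^ja|\le M$, Taylor's formula gives
$$\bigl|2^{js}(f+p)(2^{-j}x)-f(x)+t\langle\zeta,x\rangle-\mathrm{const}\bigr|\le\varepsilon_0M^s,$$
which is at most $\delta$ for small $\varepsilon_0$. Applying Lemma 3.1(c) at $2^ja$, we find a point of $\mathcal M(p)$ within $2^{-j}M\le M(|\nabla p(a)|/r^2)^{1/\beta}$ of $a$. This argument used only the disc of radius $1$ about $a$.

Now suppose $\nabla p(a)=0$. If $a$ is a limit of axis points at which $\nabla p\ne0$, then the estimate just proved shows that $a\in\operatorname{cl}\mathcal M(p)$. Otherwise $\nabla p$ vanishes on an interval of the axis about $a$. Then $|p(u,v)-p(a)|\le\varepsilon_0|v|^s$ near $a$, and so $a\in\mathcal M(p)$ if $\varepsilon_0\le1/4$. ∎

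When $\beta=1$, the irregularity of $f$ can be transferred to a convex feasible set.

**COROLLARY 3.3:** *There are a closed convex set $C\subset\mathbb R^3$ with $C^{1,1}$ boundary and a concave quadratic $e$ such that the local minimizers of $e$ on $C$ form a parabola, and there is no bounded CLM set. For each $x_0$ on the parabola there are $A,\varepsilon>0$ such that, whenever $\|p\|_1<\varepsilon$, the distance from $x_0$ to the set of local minimizers of $e+p$ on $C$ is at most $A|\nabla p(x_0)|$.*

PROOF: Take $\beta=1$, and choose $L>0$ so that $\varphi(y)=f(y)+L|y|^2$ is convex. Put
$$C=\{(y,t)\mid t\ge\varphi(y)\},\qquad e(y,t)=t-L|y|^2 .$$
If $\|p\|_1<1$ then $e+p$ is strictly increasing in $t$. Its local minimizers on $C$ are therefore the points $(y,\varphi(y))$ for which $y$ locally minimizes $f+\tilde p$, where $\tilde p(y)=p(y,\varphi(y))$. For $p=0$ these form a parabola on which $e=0$, and this is the only CLM set, as before.

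On a fixed disc, $|\nabla\tilde p(y)|$ is bounded by a multiple of $|\nabla p(y,\varphi(y))|$, and the Lipschitz constant of $\nabla\tilde p$ by a multiple of $\|p\|_1$. Apply (3.1). ∎

## 4. Removal of local minimizers.

We now show that there are no such examples when $\alpha<\beta$. We shall replace the objective locally by a smoothed minimum of paraboloids. Smoothing can itself create local minimizers at corners of the feasible set. The first lemma shows that it seldom does so if the heights of the paraboloids are chosen at random.

**LEMMA 4.1:** *Let $Q_1,\dots,Q_l$ $(l\ge2)$ be strictly convex quadratics, let $D$ be compact and convex, and let $0<\tau_i\le\tau$. Let $\Delta$ be the unit simplex in $\mathbb R^l$. Call $\xi\in\mathbb R^l$ bad if*
$$\Phi(x,\theta)=\sum_i\theta_i(Q_i(x)+\xi_i)+\tfrac12\sum_i\tau_i\theta_i^2$$
*has a local minimizer on $D\times\Delta$ with every $\theta_i>0$. Then the vectors $(\xi_l-\xi_i)_{i<l}$, for bad $\xi$, lie in a Borel set of measure at most $(2l\tau)^{l-1}$.*

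PROOF: Use $\theta_1,\dots,\theta_{l-1}$ as coordinates on $\Delta$. The minimizer $x(\theta)$ of $\sum\theta_iQ_i$ on $D$ is unique and continuous in $\theta$. Thus the minimum value $H(\theta)$ is concave, and is $C^1$ in the interior of $\Delta$. Let $W=H+\frac12\sum\tau_i\theta_i^2$, and let $\ell_\theta$ be the affine function tangent to $W$ at $\theta$. Then
$$W\le\ell_\theta+\tfrac12l\tau|\cdot-\theta|^2 .$$

If $(x,\theta)$ shows that $\xi$ is bad, then $x=x(\theta)$, $\nabla W(\theta)=(\xi_l-\xi_i)_{i<l}$, and $W\ge\ell_\theta$ near $\theta$. Let $E_k$ be the compact set of those $\theta$, at distance at least $2/k$ from $\partial\Delta$, for which $W\ge\ell_\theta$ within distance $1/k$ of $\theta$.

Take $\theta,\theta'\in E_k$ at distance $d\le1/k$. The affine function $\ell_{\theta'}-\ell_\theta$ is nonnegative at $\theta'$, and is at most $2l\tau d^2$ on the ball of radius $d$ about $\theta'$. Hence $|\nabla W(\theta')-\nabla W(\theta)|\le2l\tau d$. Partitioning $E_k$ into small pieces, we see that $\nabla W(E_k)$ has measure at most $(2l\tau)^{l-1}$. The sets $E_k$ increase with $k$, so the result follows. ∎

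The next proposition contains the main construction. It lowers a prescribed set relative to its surroundings and leaves no local minimizer in the transition region.

**PROPOSITION 4.2:** *Let $D$ be compact and convex, let $e$ be $C^{1,\beta}$, and let $0<\alpha<\beta\le1$. Let $F$ be a nonempty closed set with*
$$\{x\in D\mid e(x)<0\}\subset F\subset\{x\in D\mid e(x)\le0\}.$$
*Then there are functions $p$ with $\|p\|_\alpha$ arbitrarily small, and corresponding numbers $\eta>0$, such that:*

*(a) $0\le p\le\eta$ on $D$, and the zero set of $p$ in $D$ is $F$;*

*(b) $p(x)\in\{0,\eta\}$ at each local minimizer $x$ of $e+p$ on $D$.*

PROOF: Given $\varepsilon>0$, we construct $p$ with $\|p\|_\alpha\le A\varepsilon$. Throughout, $A$ denotes constants depending only on $n$ and $\alpha$.

*Step 1: Scales.* Choose $\lambda>0$ with $\lambda^\alpha\le10^{-2}$ and $\lambda^{1-\alpha}\le10^{-4}$. Put $\mu=\lambda^4$, and choose an integer $N\ge2$ with $5\lambda^{(N-1)\alpha}\le\mu$. Let $L$ be a $\beta$-Hölder constant for $\nabla e$ on $D$, and choose $0<R_0\le1$ with $4LR_0^{\beta-\alpha}\le\mu\varepsilon$. For $j\ge0$ set
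$$R_j=\lambda^jR_0,\qquad\sigma_j=\varepsilon R_j^\alpha,\qquad m_j=\sigma_jR_j,\qquad\eta=2m_0 .$$
For $x,y\in D$ we then have
$$|\nabla e(x)-\nabla e(y)|\le\mu\sigma_j\quad\text{if }|x-y|\le4R_j,\tag{4.1}$$
$$|e(x)-e(y)-\langle\nabla e(y),x-y\rangle|\le\mu m_j(1+|x-y|^2/R_j^2).\tag{4.2}$$

Let $b_j(y)$ be the minimizer over $x\in D$ of $\langle\nabla e(y),x\rangle+m_j|x-y|^2/R_j^2$. Call $y$ *$j$-steep* if $|b_j(y)-y|\ge2R_j$. Call $a\in D$ *$j$-flat* if $\langle\nabla e(a),a-x\rangle\le\mu\sigma_j|a-x|$ for all $x\in D$. For such an $a$, (4.1) gives
$$\langle\nabla e(z),a-x\rangle\le2\mu\sigma_j|a-x|\qquad(x,z\in D,\ |z-a|\le4R_j).\tag{4.3}$$

*Step 2: The paraboloids.* A *bowl* $i$ has a generation $j$, a centre $y\in D$ and a height $c$. With $\rho=|x-y|/R_j$, we attach to it the functions
$$Q_i(x)=e(y)+\langle\nabla e(y),x-y\rangle+c+m_j\rho^2,$$
$$P_i^\pm(x)=c+m_j\rho^2\pm3\mu m_j(1+\rho^2).$$
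A *$j$-net* of a subset of $D$ is a maximal $\mu R_j$-separated subset of it. Such a net is finite.

The *inner bowls* of generation $j\ge0$ have height $m_j$, and their centres form a $j$-net of $F$. The *outer bowls* of generation $j\ge1$ have height $\eta-m_j$. The outer bowls, together with the inner bowls of generation $0$ (whose height is $\eta-m_0$), are called *rim bowls*.

The outer centres are chosen inductively. Call $z\in D$ *$j$-sheltered* if some $j$-flat point lies within $R_j/2$ of $z$, and
$$P_i^+(b_j(z))<\eta-2m_j$$
for some rim bowl $i$ of generation $j-1$. The outer centres of generation $j$ form a $j$-net of the set of points that are $j$-steep or $j$-sheltered.

Put $w=\inf_iP_i^+$, the infimum being over all bowls, and
$$Y=\{x\in D\setminus F\mid w(x)<\eta\},\qquad X=D\setminus(F\cup Y).$$
Call bowl $i$ *relevant* at $x\in D$ if $P_i^-(x)\le\min\{\eta,w(x)\}$. The following facts are immediate from the definitions.

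- (i) A bowl of generation $j$ has $P^-\ge m_j/2$.
- (ii) A rim bowl of generation $j$ has $P^-\ge\eta-2m_j$. It has $P^->\eta$ where $\rho>1+4\mu$, and $P^+\le\eta-m_j/2$ where $\rho\le1/2$.
- (iii) If $\operatorname{dist}(x,F)\le R_j$ then $w(x)\le3m_j$. If $\operatorname{dist}(x,F)\le R_0/3$ then $w(x)\le\eta-m_0/2$.

*Step 3: The edge of each rim bowl is covered.* Let $i$ be a rim bowl of generation $j$ with centre $y$. We claim that
$$x\in D,\quad|x-y|\le(1+5\mu)R_j\quad\Longrightarrow\quad w(x)\le\eta-m_{j+N}/2.\tag{4.4}$$

Put $k=j+N$. If $x$ is $k$-steep, the claim follows from (ii) and the choice of the outer centres. Otherwise $x'=b_k(x)$ satisfies $|x'-x|<2R_k\le\mu R_j$. Its optimality condition and (4.1) give
$$\langle\nabla e(x'),x'-u\rangle\le5\sigma_k|x'-u|\le\mu\sigma_{j+1}|x'-u|\qquad(u\in D).$$
Thus $x'$ is $(j+1)$-flat, hence also $j$-flat, and $|x'-y|\le(1+6\mu)R_j$.

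It follows that $y$ is not $j$-steep. Indeed, if $|b_j(y)-y|=dR_j$, then $Q_i(b_j(y))\le Q_i(x')$ and (4.3) give
$$d^2-(1+6\mu)^2\le2\mu(d+2),$$
so $d<2$.

If $j\ge1$, the centre $y$ is therefore $j$-sheltered, and we let $a$ be a $j$-flat point within $R_j/2$ of it. If $j=0$, we let $a=y$. In this case we may assume $x'\notin F$, since otherwise (iii) proves the claim, and then $e(a)\le0\le e(x')$.

Set $z=x'+\frac\lambda4(a-x')$. Since $|a-x'|\le1.6R_j$, we have $|z-x'|\le0.4R_{j+1}$. Moreover
$$\langle\nabla e(z),a-x'\rangle\le4\mu m_j .$$
This follows from (4.3) if $j\ge1$, and from (4.1) and the mean value theorem if $j=0$.

Let $b=b_{j+1}(z)$, and now write $|b-z|=dR_{j+1}$. Comparing $b$ with $z$ in the minimization that defines $b$, and applying (4.3) to the flat point $x'$, we get
$$m_{j+1}d^2\le\tfrac\lambda4\langle\nabla e(z),a-x'\rangle+\langle\nabla e(z),x'-b\rangle\le2\lambda\mu m_j(1+d).$$
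As $m_{j+1}\ge\lambda^2m_j$, this yields $d\le1/100$. Consequently
$$|b-y|\le\Bigl[(1-\tfrac\lambda4)(1+6\mu)+\tfrac\lambda8+\tfrac\lambda{100}\Bigr]R_j\le(1-\tfrac\lambda{10})R_j,$$
and so
$$P_i^+(b)\le\eta-(\tfrac\lambda{10}-6\mu)m_j<\eta-2m_{j+1}.$$
Thus $z$ is $(j+1)$-sheltered. Some outer centre of generation $j+1$ lies within $\mu R_{j+1}$ of $z$, hence within $R_{j+1}/2$ of $x$. Now (ii) proves (4.4).

*Step 4: Relevant bowls have comparable sizes.* Suppose that a bowl $i$ of generation $j$ with centre $y$ is relevant at $x$. We claim:

- (iv) $\operatorname{dist}(x,F)>R_{j+1}$ and $|x-y|\le R_j/(10\lambda)$.
- (v) Each $x'\in D$ with $|x'-x|\le\mu R_j$ lies in $Y$, and the bowls relevant at $x'$ have generation at most $j+N$.
- (vi) $x\ne b_j(y)$.

The first inequality of (iv) follows from (i) and (iii). For rim bowls the second follows from (ii). For an inner bowl with $j\ge1$, write $|x-y|=dR_{j-1}$ and compare with an inner bowl of generation $j-1$ centred within $\mu R_{j-1}$ of $y$. Relevance gives $\frac12\lambda^{\alpha-1}d^2\le3(1+d^2)$, so $d<1/10$.

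In (v) we have $\operatorname{dist}(x',F)\ge R_{j+1}/2$. By (iv), the inner bowls relevant at $x'$ therefore have generation at most $j+1$. Also $w(x')\le\eta-m_{j+N}/2$. This follows from (ii) and (4.4) if $i$ is a rim bowl, and from (iii) and (iv) otherwise. Hence $x'\in Y$, and (ii) excludes outer bowls of generation greater than $j+N$.

For an outer bowl, (vi) follows from (ii) and the definitions of steep and sheltered points. For an inner bowl, (iv) gives $\rho>\lambda$ and $e(x)\ge0\ge e(y)$. If $x=b_j(y)$, then $Q_i(x)\le Q_i(y)$ and (4.2) would give $\rho^2\le\mu(1+\rho^2)$, contradicting $\rho>\lambda$.

Let $\mathcal J$ be the family of all sets of two or more bowls relevant at a common point. By (v), the generations within a member of $\mathcal J$ differ by at most $N$. By (iv) and the separation of the centres, there is $A_0=A_0(n,\alpha)$ such that each member has at most $A_0$ elements and each bowl belongs to at most $A_0$ members.

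*Step 5: The perturbation.* Let $\kappa\in(0,1]$ be a constant depending only on $n$ and $\alpha$, to be fixed in Step 6. For a bowl $i$ of generation $j$, put $\tau_i=\kappa\mu m_j$, take any $\xi_i\in[0,\mu m_j]$, and let $U_i=Q_i+\xi_i-e$. By (4.2),
$$P_i^-\le U_i\le U_i+\tau_i\le P_i^+\quad\text{on }D.$$
For $x\in D$ define
$$S(x)=\inf_\theta\Bigl\{\sum_i\theta_iU_i(x)+\tfrac12\sum_i\tau_i\theta_i^2\Bigr\},\qquad p=\min\{\eta,S\},$$
where $\theta$ ranges over finitely supported probability vectors.

We have $0\le S\le w$, so $p=0$ on $F$ by (iii), and $p=S<\eta$ on $Y$. By (v), no bowl is relevant at a point of $X$. There every $P_i^-$ exceeds $\eta$, so $p=\eta$ on $X$.

Let $x\in Y$. As the generation tends to infinity, the lower limit of $P_i^+(x)$ is at least $\eta$. Hence $w(x)=P_k^+(x)$ for some bowl $k$, which is relevant. Minimize the expression defining $S(x)$ over vectors supported in any finite set that contains all bowls relevant at $x$. If $\theta_i>0$ at the minimum, then
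$$U_i(x)+\tau_i\theta_i\le U_k(x)+\tau_k\theta_k\le w(x),$$
so $i$ is relevant. Thus $S(x)$ is attained by a unique vector $\theta(x)$, supported on relevant bowls. In particular $p(x)>0$, and (a) is proved.

We next estimate derivatives. For $x\in Y$, let $j$ be the least generation relevant at $x$, and put
$$R(x)=R_j,\qquad G(x)=\sum_i\theta_i(x)\nabla U_i(x).$$
On $D\setminus Y$ put $R=0$ and $G=0$.

Fix $x\in Y$, write $R=R(x)$, and consider the part of $D$ within $\mu R$ of $x$. Applying (v) both at $x$ and at the other point, we see that any bowl relevant in this set has generation between $j-N$ and $j+N$. There are at most $A$ such bowls, and their centres lie within $AR$ of $x$. For a bowl of generation $k$ and centre $y$,
$$\nabla U_i(x')=\nabla e(y)-\nabla e(x')+2m_k(x'-y)/R_k^2 .$$
So on this set each of these gradients is bounded by $A\varepsilon R^\alpha$ and has $\alpha$-Hölder constant at most $A\varepsilon$.

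On a finite simplex, $\min_\theta\{\langle\theta,U\rangle+\frac12\sum\tau_i\theta_i^2\}$ is differentiable in $U$. Its gradient is the minimizing $\theta$, which is Lipschitz in $U$ with constant $1/\min\tau_i$. Hence, on the set considered, $p$ has derivative $G$ and $\theta(\cdot)$ has Lipschitz constant at most $A/R$. It follows that
$$|G(x)|\le A\varepsilon R(x)^\alpha,\qquad|G(x)-G(x')|\le A\varepsilon|x-x'|^\alpha\tag{4.5}$$
when $|x-x'|\le\mu\max\{R(x),R(x')\}$. For all other pairs in $D$, the second inequality follows from the first.

The derivative of $p$ relative to $D$ is zero at each $z\in D\setminus Y$. If $z\in F$, then (iii) gives $0\le p(x)\le A\varepsilon|x-z|^{1+\alpha}$ near $z$. If $z\in X$ and $x\in Y$ is close to $z$, then $R(x)<|x-z|/\mu$ by (v). By (iii) and (iv), only outer bowls are then relevant at $x$, so (ii) gives $0\le\eta-p(x)\le A\varepsilon|x-z|^{1+\alpha}$.

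Integrating (4.5) along segments of $D$, we obtain
$$|p(x')-p(x)-\langle G(x),x'-x\rangle|\le A\varepsilon|x'-x|^{1+\alpha}.$$
This bound, (4.5), and $|p|\le2\varepsilon$ are the hypotheses of Whitney's extension theorem [12, Ch. VI, Th. 4]. It extends $p$ to $\mathbb R^n$ with $\|p\|_\alpha\le A\varepsilon$.

*Step 6: Choice of the $\xi_i$.* Suppose $x\in Y$ locally minimizes $e+p$ on $D$. Let $J$ be the support of $\theta(x)$, and form the function $\Phi$ of Lemma 4.1 from the bowls in $J$. Then $\Phi(x',\theta)\ge(e+p)(x')$, with equality at $(x,\theta(x))$. This pair is therefore a local minimizer of $\Phi$. If $J=\{i\}$, then $x$ minimizes the convex function $Q_i$ on $D$, contrary to (vi). Thus $J\in\mathcal J$ and $(\xi_i)_{i\in J}$ is bad.

Choose the $\xi_i$ independently and uniformly in their intervals. For small $\kappa$, Lemma 4.1 shows that the bad vectors for $J$ lie in a set of probability at most $2A_0\kappa\lambda^{-2N}$. Enlarge this to an open set $O_J$, depending only on the coordinates in $J$, of probability at most $4A_0\kappa\lambda^{-2N}$. Each $O_J$ is independent of the family of all but at most $A_0^2$ of the others.

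The local lemma [4] states that finitely many events can all be avoided if each has probability at most $1/(4d)$ and is independent of the family of all but $d$ of the others. Fix $\kappa$ so that it applies with $d=A_0^2$. The product of the intervals is compact and the $O_J$ are open, so one choice of $\xi$ avoids every $O_J$. For this choice $Y$ contains no local minimizer, which proves (b). ∎

Repeated use of Proposition 4.2 gives the converse of Robinson's theorem.

**THEOREM 4.3:** *Let $C\subset\mathbb R^n$ be closed and convex, let $e$ be $C^{1,\beta}$, and let $0<\alpha<\beta\le1$. Suppose the interior of a closed ball $B$ contains no CLM set for $e$ on $C$. Then there are functions $p$ with $\|p\|_\alpha$ arbitrarily small such that $e+p$ has no local minimizer on $C$ in $\operatorname{int}B$.*

*Consequently, a point of $C$ is $\alpha$-persistent if and only if it is a CLM point.*

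PROOF: Put $D=C\cap B$ and $\Sigma=C\cap\partial B$. By Lemma 2.3, $e$ is drained. Consider closed balls $K\subset\operatorname{int}K'$ with $K'\subset\operatorname{int}B$ and $K\cap D\ne\emptyset$. We first show that, for any $\gamma\in(0,\beta)$, there is $p$ with $\|p\|_\gamma$ arbitrarily small such that $e+p$ is drained and
$$\min_{K\cap D}(e+p)>\min_{K'\cap D}(e+p).\tag{4.6}$$

If $p=0$ does not work, the two minima of $e$ are equal, and we may suppose both are zero. A compact connected set $\Gamma_1\subset D\cap\{e\le0\}$ then joins $K$ to a point of $\Sigma$. Let $\Gamma$ be the component of that point in $\Gamma_1\setminus\operatorname{int}K'$. Each component of a proper closed subset of a continuum meets the boundary of that subset [10, Ch. V], so $\Gamma$ meets $\partial K'$.

Apply Proposition 4.2, with exponent $\gamma$, to
$$F=\Gamma\cup\operatorname{cl}\{x\in D\mid e(x)<0\}.$$
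Since $F$ meets $K'$ and misses $K$, we obtain (4.6). To see that $e+p$ is drained we check Lemma 2.3(c). Let $x$ be a local minimizer.

- If $p(x)=\eta$, the connected set supplied by Lemma 2.3(b) for $e$ also serves for $e+p$, because $p\le\eta$.
- If $x\in F$ and $e(x)<0$, that set lies in $F$, where $p=0$, so it serves again.
- If $x\in F$ and $e(x)=0$, then $x$ is not a limit of points of $D$ with $e<0$, since $e+p=e$ at those points. Thus $x\in\Gamma$, and $\Gamma$ serves.

Now enumerate the pairs $(K_l,K_l')$ of this kind with rational centres and radii. Choose exponents $\beta>\beta_1>\beta_2>\dots>\alpha$ and let $\varepsilon>0$. Apply the preceding step successively to obtain $p_1,p_2,\dots$ such that $e+p_1+\dots+p_l$ is drained and satisfies (4.6) for the $l$th pair, with a gap $\delta_l>0$. We can require
$$\|p_l\|_{\beta_l}\le2^{-l-2}\min\{\varepsilon,\delta_1,\dots,\delta_{l-1}\}.$$
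Then $p=\sum p_l$ has $\|p\|_\alpha<\varepsilon$ and satisfies (4.6) for every pair. A local minimizer in $\operatorname{int}B$ would give equality in (4.6) for some pair, so there is none.

Thus a point that is not a CLM point is not $\alpha$-persistent. The other implication was noted in Section 2. ∎

Combining this theorem with Section 3 gives the threshold.

**COROLLARY 4.4:** *Let $0<\alpha,\beta\le1$. The assertion "every $\alpha$-persistent point is a CLM point" holds for all $C^{1,\beta}$ objectives on closed convex subsets of Euclidean spaces if and only if $\alpha<\beta$. It holds for all $C^\infty$ objectives, or for all concave quadratic objectives, on such sets if and only if $\alpha<1$.*

## 5. How the results apply to nonlinear programming.

We finally consider the feasible set of [11, §5],
$$T=\{x\in C\mid g(x)\le0,\ h(x)=0\},$$
where $C$ is closed and convex and $g,h$ map $\mathbb R^n$ into $\mathbb R^r,\mathbb R^q$. The constraints are *regular* at $x_0\in T$ if
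$$0\in\operatorname{int}\Bigl[(g,h)(x_0)+(g,h)'(x_0)(C-x_0)+\mathbb R^r_+\times\{0\}^q\Bigr].\tag{5.1}$$

**THEOREM 5.1:** *Suppose that $g$ and $h$ are $C^{1,1}$, that (5.1) holds, that $e$ is $C^{1,\beta}$, and that $0<\alpha<\beta\le1$. Then $x_0$ is $\alpha$-persistent for $e$ on $T$ if and only if it is a CLM point.*

PROOF: It suffices to find a homeomorphism from a neighborhood of $x_0$ in $T$ onto a relatively open part of a closed convex set, such that it and its inverse are restrictions of $C^{1,1}$ maps. Such a map preserves CLM points and the class $C^{1,\beta}$. After multiplication by a fixed cutoff, it transports perturbations with a bounded change of $\|\cdot\|_\alpha$. Theorem 4.3 then applies.

Take $x_0=0$, discard the inactive inequalities, and work in the linear hull of $C$. By (5.1), $h'(0)$ is surjective. Linear maps commute with taking relative interiors of convex sets, so there is also $d\in\operatorname{int}C$ with $h'(0)d=0$ and $g'(0)d<0$.

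Near $0$, the set $h=0$ has a $C^{1,1}$ parametrization $\pi$ over $\ker h'(0)$. Its inverse is orthogonal projection, and $\pi'(0)$ is the inclusion. Let $\gamma(x)+1$ be the gauge of $C-d$ at $x-d$. Then $\gamma$ is finite and convex, $C=\{\gamma\le0\}$ and $\gamma(d)=-1$. Discard $\gamma$ if $\gamma(0)<0$. If no inequality remains, we are finished.

Otherwise $d\ne0$. Let $G$ be the maximum of the remaining functions $g_i\circ\pi$ and $\gamma\circ\pi$. Near $0$ it is Lipschitz, it decreases in the direction $d$ at a rate at least $c>0$, and it satisfies
$$G\bigl(\tfrac12(z+z')\bigr)\le\tfrac12\bigl(G(z)+G(z')\bigr)+A|z-z'|^2 .$$
Write $z=y+td$ with $y\perp d$. The set $G\le0$ is then locally $\{t\ge\varphi(y)\}$ for a Lipschitz function $\varphi$. Applying the last inequality to two points of the graph of $\varphi$ gives
$$\varphi\bigl(\tfrac12(y+y')\bigr)\le\tfrac12\bigl(\varphi(y)+\varphi(y')\bigr)+A'|y-y'|^2 .$$
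Hence $\varphi+4A'|y|^2$ is convex near $0$. The change of variables $(y,t)\mapsto(y,t+4A'|y|^2)$ completes the required map. ∎

Corollary 3.3 shows that Theorem 5.1 fails for $\alpha=1$, even with a quadratic objective and no functional constraints. Our last result shows that the convex set in such an example cannot be semialgebraic. We use standard facts on semialgebraic selection, dimension and growth from [2].

**PROPOSITION 5.2:** *Let $C$ be closed, convex and semialgebraic, and let $e$ be $C^1$ and semialgebraic. Then every $1$-persistent point $x_0$ is a strict local minimizer.*

PROOF: Let $Z$ be the semialgebraic set of positive pairs $(\rho,\lambda)$ such that, for some $x\in C$,
$$|x-x_0|=\rho\quad\text{and}\quad\lambda(x-x_0)-\nabla e(x)\text{ is normal to }C\text{ at }x.$$
If $Z$ had interior, we could select a $C^1$ function $x(\rho,\lambda)$ on an open subset. The normal vector would be orthogonal to both partial derivatives of $x$. Then $E=e\circ x$ would satisfy $E_\lambda=0$ and $E_\rho=\lambda\rho$, which is impossible.

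Thus $\dim Z\le1$, and there are $\delta>0$ and an integer $k\ge1$ such that $\lambda\ge\rho^{2k}$ whenever $(\rho,\lambda)\in Z$ and $\rho<\delta$. Let $p=-\varepsilon|x-x_0|^{2k+2}$, multiplied by a fixed smooth cutoff equal to $1$ for $|x-x_0|\le\delta$. If $0<\varepsilon<1/(2k+2)$, the first-order condition excludes local minimizers of $e+p$ with $0<|x-x_0|<\delta$. For small $\varepsilon$, persistence therefore forces $x_0$ to be a local minimizer of $e+p$, and so a strict local minimizer of $e$. ∎

For regular problems with smooth data, then, the CLM hypothesis cannot be weakened if the admissible perturbations include all those small in $C^{1,\alpha}$ for some $\alpha<1$. At $\alpha=1$ it ceases to be necessary. We have not determined whether three is the least dimension in which this happens with a smooth objective on a convex set.
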